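# A GREEDY PROOF THAT GAUSSIAN HEADS NEED QUADRATIC DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One greedy pass over the tokens of a Gaussian attention head finds a query that the head cannot answer. Anonymous (2026) proved that such a head, on exponentially many tokens, has with high probability $k$ tokens with no common neighbor in dimensions up to $ck^2/\log k$. That proof combines a second moment over overlapping subsets with a correlated cap estimate and bounds on random Gram matrices. We give a one-page proof that needs none of these. We sum $k/2$ embeddings and shrink the sum by greedily adding positive multiples of $k/2$ others. A common neighbor would then force $k/2$ independent standard normal variables to be small simultaneously. The argument works for all $2\le d\le (k-1)^2/24$, so it also removes the logarithm, which was left as an open problem. It applies equally to directed heads.

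## 1 INTRODUCTION

A Gaussian head needs dimension of order $k^2$ before every $k$ of its tokens have a common neighbor. Here each of $n$ tokens receives an independent standard Gaussian embedding in $\mathbb R^d$, and two tokens are adjacent when their embeddings have nonnegative inner product. In *Infinite Graphs as Limits on Attention*, Anonymous (2026) asks when this graph has the $k$-extension property $C_k$, under which every adjacency pattern on at most $k$ tokens is shown by some other token. The main technical result of that paper (Theorem 1.5, restated as Theorem 5.7) is as follows.

> For suitable absolute constants $\gamma_0,C_0,c_2>0$, let $k$ be large, let $n\ge 2^{\gamma_0k}$ be even, and let $2C_0k\le d\le c_2k^2/\log_2k$. Then some $k$ tokens have no common neighbor, and so $C_k$ fails, with probability at least $1-\varepsilon(k)$. The error $\varepsilon(k)$ tends to $0$ and does not depend on $n$ or $d$.

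The only earlier proof we know is the one in that paper. We give a shorter and more elementary proof of a stronger statement.

### 1.1 Our Results

**The Quadratic Bound.** The theorem has explicit constants and no logarithmic loss.

**Theorem 1.1** (restated as Theorem 3.3). *Let $n\ge k$ and $2\le d\le (k-1)^2/24$. With probability at least $1-k^3/\sqrt n$, the Gaussian head of dimension $d$ on $n$ tokens has $k$ tokens with no common neighbor, and hence fails $C_k$.*

This contains the earlier theorem for every choice of $\gamma_0,C_0,c_2>0$. For large $k$ its range of dimensions lies inside ours, and one may take $\varepsilon(k)=k^32^{-\gamma_0k/2}$. The extension down to $d=k$, a separate corollary in that paper, is included as well.

**Separate Queries and Keys.** The proof does not rely on symmetry.

**Proposition 1.2** (restated as Proposition 3.5). *The same bound holds for the directed Gaussian head.*

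### 1.2 Our Techniques

**Building the Query.** Let $m=\lfloor k/2\rfloor$ and let $s$ be the sum of the first $m$ embeddings. If an embedding is within an acute angle $\theta$ of $-s$, then adding a suitable positive multiple of it to $s$ multiplies the length by at most $\sin\theta$. Such embeddings are plentiful when $\sin^d\theta=n^{-1/2}$. Repeating the step $m$ times leaves a vector of length at most $\delta\|s\|$, where $\delta=n^{-m/(2d)}$.

**Fixing the Witness First.** Given the direction of a candidate common neighbor, its inner products with the first $m$ embeddings are independent standard normals. They must all be nonnegative, and the construction forces them down to about $\delta$ times their usual size. This has probability roughly $\delta^m=n^{-m^2/(2d)}$. A union bound over the $n$ candidates therefore succeeds when $d$ is a small multiple of $m^2$.

### 1.3 Other Related Work

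**The Earlier Proof.** We take two ideas from Anonymous (2026). One is that an approximate linear dependence with positive coefficients obstructs common neighbors. The other is to bound the resulting probability by a density times the volume of a simplex, as in Lemma 5.5 there. Our proof of Theorem 1.1 invokes no result of that paper.

**Greedy Approximation.** The shrinking step is a form of matching pursuit (Mallat & Zhang, 1993), and its geometric convergence over a large dictionary is well known. Jeong & Kim (2009) obtain it by iterating the sphere-covering lemma of Wyner (1967). Venkataramanan et al. (2014) analyze a one-pass encoder with positive coefficients over a Gaussian dictionary. Lemma 3.1 is an elementary variant of these results, and our contribution is its use against the extension property.

**Random Geometric Graphs.** The Gaussian head induces the spherical random geometric graph of edge density $1/2$. Bubeck et al. (2016) show that this graph is indistinguishable from the uniform random graph when $d\gg n^3$. That threshold concerns the whole graph, whereas ours is governed by the size of the query.

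### 1.4 Discussion

The earlier proof locates its query among all $(k-1)$-subsets of half the tokens, so it must control correlations between subsets. It then fixes the query and randomizes the witness, so it must control the covariance of the witness's scores. Both difficulties disappear when the query is built one token at a time and half of it is fixed in advance.

| Task | Anonymous (2026) | This paper |
|---|---|---|
| Find the query | Second moment in four cases, with a sum over overlap sizes | Markov's inequality for a waiting time |
| Handle overlapping subsets | Joint density of correlated directions (Lemma 5.6) | Not needed |
| Control conditioning | Least eigenvalue of a random Gram matrix (Fact 5.1) | Not needed |
| Exclude witnesses | Cone estimate in a nonorthogonal basis (Lemma 5.5) | Two estimates for independent normals |
| Largest dimension | $c_2k^2/\log_2k$ | $(k-1)^2/24$ |

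Both proofs also use an elementary lower bound on the measure of one spherical cap.

### 1.5 Open Problems

**The Constant.** We have not optimized $1/24$, and we do not determine the leading constant of the Gaussian threshold.

**Arbitrary Embeddings.** Conjecture 5.10 of Anonymous (2026) proposes that some head on $2^{O(k)}$ tokens has $C_k$ in dimension $O(k)$. Both of our lemmas use the randomness of the embeddings, so they do not decide that conjecture.

## 2 PRELIMINARIES

### 2.1 Heads and Queries

**Definition 2.1.** The *Gaussian head* of dimension $d$ on tokens $1,\dots,n$ has independent embeddings $x_1,\dots,x_n\sim\mathcal N(0,I_d)$. Distinct tokens $u,v$ are adjacent when $\langle x_u,x_v\rangle\ge0$. The *directed Gaussian head* has independent $\mathcal N(0,I_d)$ queries $x_v$ and keys $y_v$, with an arc $u\to v$ when $u\ne v$ and $\langle x_u,y_v\rangle\ge0$.

**Definition 2.2.** A graph has the *$k$-extension property* $C_k$ if, whenever $S$ has at most $k$ vertices and $T\subseteq S$, some vertex outside $S$ has exactly $T$ as its set of neighbors in $S$. The directed version asks for a vertex outside $S$ with arcs to all of $T$ and from all of $S\setminus T$.

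A *common neighbor* of $S$ is a vertex adjacent to every member of $S$. It lies outside $S$, since there are no loops. A $k$-set with no common neighbor violates $C_k$ at $T=S$.

### 2.2 Spherical Caps

Write $\hat x=x/\|x\|$. If $x\sim\mathcal N(0,I_d)$, then $\hat x$ is uniform on the unit sphere. Let $p(\theta)$ be the probability that $\hat x$ makes an angle at most $\theta$ with a given direction. We need only a crude form of a classical estimate.

**Fact 2.3** (cf. Wyner, 1967; proved in Appendix A). *For $d\ge2$ and $0<\theta<\pi/2$, we have $p(\theta)\ge \sin^d\theta/(2d)$.*

## 3 THE QUADRATIC BOUND, SYMMETRIC AND DIRECTED

Throughout this section, $k,n,d$ are positive integers with $n\ge k$ and $2\le d\le(k-1)^2/24$. Define $m$, $\theta\in(0,\pi/2)$ and $\delta$ by

$$m=\lfloor k/2\rfloor,\qquad \sin\theta=n^{-1/(2d)},\qquad \delta=\sin^m\theta .$$

Since $d\le m^2/6$,

$$\delta^m=n^{-m^2/(2d)}\le n^{-3}.\tag{1}$$

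### 3.1 The Greedy Scan

Put $A=\{1,\dots,m\}$ and $s=\sum_{a\in A}x_a$. The *scan* starts with the residual $r=s$ and reads the tokens $j=m+1,\dots,n$ in order.

> If $x_j$ is within angle $\theta$ of $-r$, *keep* $j$ and replace $r$ by $r-\langle r,\hat x_j\rangle\hat x_j$. Otherwise do nothing.

The scan stops as soon as it has kept $m$ tokens, and we then say that it *completes*. Let $B$ be the set of kept tokens.

**Lemma 3.1** (a short positive combination; proved in Appendix A). *The scan completes with probability at least $1-2kd/\sqrt n$. When it does, its final residual satisfies*

$$r=s+\sum_{b\in B}c_bx_b\quad\text{with all }c_b>0,\qquad\text{and}\qquad\|r\|\le\delta\|s\|.\tag{2}$$

### 3.2 The Query Has No Witness

**Lemma 3.2** (one candidate; proved in Appendix A). *For each token $z\notin A$, the probability that the scan completes and $z$ is a common neighbor of $A\cup B$ is at most $2/n^2$.*

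A union bound now gives the theorem.

**Theorem 3.3** (restatement of Theorem 1.1; proved in Appendix A). *Let $n\ge k$ and $2\le d\le (k-1)^2/24$. With probability at least $1-k^3/\sqrt n$, the Gaussian head of dimension $d$ on $n$ tokens has $k$ tokens with no common neighbor, and hence fails $C_k$.*

**Remark 3.4.** The order $k^2$ is optimal. Theorem 5.4 of Anonymous (2026) gives an absolute constant $C$ such that $C_k$ holds with probability at least $1-1/n$ whenever $n\ge2^{Ck}$ and $d\ge Ck\log n$. For fixed $\gamma\ge C$ and $n=\lceil2^{\gamma k}\rceil$, the dimension a Gaussian head needs is therefore $\Theta(k^2)$. This closes the logarithmic gap posed in Section 1.5 of that paper.

### 3.3 The Directed Case

**Proposition 3.5** (restatement of Proposition 1.2; proved in Appendix A). *Let $n\ge k$ and $2\le d\le (k-1)^2/24$. With probability at least $1-k^3/\sqrt n$, the directed Gaussian head has a set $S$ of $k$ tokens such that no token has an arc to every member of $S$. It then fails the directed $k$-extension property.*

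## AI USE STATEMENT

The proof and the text were produced by Claude (Anthropic).

## REPRODUCIBILITY STATEMENT

Appendix A contains complete proofs. The probabilistic inequalities they assume are Markov's inequality, the union bound, and the tail bound $\Pr[\mathcal N(0,m)>t]\le e^{-t^2/(2m)}$ for $t>0$.

## A DEFERRED PROOFS

*Proof of Fact 2.3.* Let $V_j$ be the volume of the unit ball of $\mathbb R^j$. Projecting the cap along its axis gives a $(d-1)$-dimensional ball of radius $\sin\theta$, so the cap has area at least $V_{d-1}\sin^{d-1}\theta\ge V_{d-1}\sin^d\theta$. The whole sphere has area $dV_d\le 2dV_{d-1}$, because the unit ball fits in a cylinder of radius $1$ and height $2$. Divide the first bound by the second. $\square$

*Proof of Lemma 3.1.* Suppose a kept vector $x_j$ makes angle $\phi\le\theta$ with $-r$. The update adds the positive multiple $(\|r\|\cos\phi)\,\hat x_j$ to $r$ and leaves a vector of length $\|r\|\sin\phi\le\|r\|\sin\theta$. After $m$ updates this gives (2). Since $d\ge2$, almost surely $\phi\neq0$ at every update, so the residual never vanishes and all angles are defined.

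Each vector read is independent of those before it. Whatever the past, it is therefore kept with probability $p(\theta)$, which is at least $1/(2d\sqrt n)$ by Fact 2.3. With an unlimited supply of tokens, the expected number read in order to keep $m$ would be $m/p(\theta)\le kd\sqrt n$. The actual supply is $n-m\ge n/2$. By Markov's inequality, it is insufficient with probability at most $2kd/\sqrt n$. $\square$

*Proof of Lemma 3.2.* Put $u_a=\langle\hat x_z,x_a\rangle$ for $a\in A$. Conditioning on $x_z$ shows that the $u_a$ are independent standard normals. Let $r'$ be the final residual of the scan run with token $z$ deleted, and set $r'=0$ if that scan does not complete. Then $(s,r')$ is independent of $x_z$, and $\|r'\|\le\delta\|s\|$ as in (2).

Suppose the original scan completes and $z$ is a common neighbor of $A\cup B$. Then $z$ was not kept, so deleting it changes nothing, and $r'=r$. Adjacency to $A$, and adjacency to $B$ together with (2), give

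$$u_a\ge0\ \text{ for all }a\in A,\qquad \sum_{a\in A}u_a=\langle\hat x_z,s\rangle\le\langle\hat x_z,r'\rangle .$$

Hence, with $t=2\sqrt{m\ln n}$, at least one of the following events occurs:

$$E_1=\{\langle\hat x_z,r'\rangle>\delta t\},\qquad E_2=\Big\{u_a\ge0\text{ for all }a\in A,\ \ \sum_{a\in A}u_a\le\delta t\Big\}.$$

We show that each has unconditional probability at most $n^{-2}$.

For a fixed vector $v$, rotation invariance shows that $\Pr[\langle\hat x_z,v\rangle>\delta t]$ is a nondecreasing function of $\|v\|$ alone. Conditionally on $(s,r')$, replacing $r'$ by $\delta s$ can therefore only increase the probability of $E_1$. Since $\langle\hat x_z,s\rangle=\sum_a u_a\sim\mathcal N(0,m)$,

$$\Pr[E_1]\le\Pr[\langle\hat x_z,s\rangle>t]\le e^{-t^2/(2m)}=n^{-2}.$$

The event $E_2$ places $(u_a)_{a\in A}$, whose density is at most $(2\pi)^{-m/2}$, in a simplex of volume $(\delta t)^m/m!$. Thus

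$$\Pr[E_2]\le\frac{(\delta t)^m}{(2\pi)^{m/2}\,m!}\le\delta^m\Big(e\cdot\frac{2\ln n}{m}\Big)^{m/2}\le\delta^m n\le n^{-2}.$$

The second inequality uses $m!\ge(m/e)^m$ and $e<\pi$. The third uses $ey\le e^y$ at $y=(2\ln n)/m$, and the last is (1). $\square$

*Proof of Theorem 3.3.* By Lemmas 3.1 and 3.2 and a union bound over $z$, the scan completes and $A\cup B$ has no common neighbor, except with probability at most

$$\frac{2kd}{\sqrt n}+\frac2n\le\frac{k^3/12+2}{\sqrt n}\le\frac{k^3}{\sqrt n}.$$

The set $A\cup B$ has $2m$ tokens. If $k$ is odd, add any one further token, which cannot create a common neighbor. $\square$

*Proof of Proposition 3.5.* Run the scan on the keys $y_1,\dots,y_n$, so that Lemma 3.1 applies as stated. A token $z$ with an arc to every member of $A\cup B$ lies outside that set and satisfies $\langle\hat x_z,y_v\rangle\ge0$ for all $v\in A\cup B$. Its query direction $\hat x_z$ is uniform and independent of the keys. The proof of Lemma 3.2 therefore applies with $u_a=\langle\hat x_z,y_a\rangle$, and the union bound in the proof of Theorem 3.3 finishes the argument. $\square$
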